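\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{On the fraction of optimal agents needed for efficiency in Minority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study batch Minority Games with $N$ agents, $\alpha N$ states and two random strategies per agent, in which a fraction $q$ of the agents use the standard (`optimal') learning rule. We prove that they guarantee an efficient phase against every behaviour of the other agents if and only if $q>1/2$. The worst opponents are trend-followers, for suitable initial scores. For every $1/2<q<1$ the guaranteed phase extends strictly beyond the critical line that replica and generating functional calculations predict for the mixed majority-minority game. As $q\downarrow1/2$ its boundary is asymptotic to $0.3240\ldots(2q-1)^2$, with a constant given by the ground state of a spherical spin glass. When agents differ only by bounded comfort levels and bounded non-positive impact corrections, we determine the phase boundary exactly. A positive fraction of optimal agents is then necessary for efficiency, but it is not sufficient.
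\end{abstract}

\section{Introduction}

Minority Games (MGs) describe $N$ adaptive traders who react to $P=\alpha N$ states of the world. Their best known feature is a transition at $\alpha_c\simeq0.3374$, below which the time-averaged bid vanishes in every state \cite{CMZ,HC}. The market is then called efficient. A counting argument accounts for the transition: it occurs when the agents who keep switching strategy are as numerous as the $P$ conditions they must satisfy \cite{MC}.

Galla and De Martino \cite{GD} asked what survives when only a fraction $q$ of the agents learn by the standard rule. Generating functional calculations for three families of games gave an efficient phase for every $q>0$. They proposed that, in a large class of games, an extensive group of such `optimal' agents is necessary for efficiency, and sufficient unless a memory-onset transition intervenes. A similar conclusion was reached for a spherical model in \cite{BG}. On the other hand, De Martino, Giardina and Mosetti \cite{DGM} had predicted that if the other agents are trend-followers, efficiency occurs only below a line $\alpha_{\rm RS}(q)$ that ends at $q=1/2$. Each of these calculations concerns a specified rule for the other agents and rests on an ansatz for the stationary state.

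Here we determine what the optimal agents can guarantee when nothing is assumed about how the others choose between their strategies. We work with the batch dynamics itself and the usual binary strategies, and prove the following.
\begin{itemize}
\item The standard rule minimises the worst-case predictability, and trend-followers attain the worst case from suitable initial scores (Theorem \ref{th:minimax}).
\item A guaranteed efficient phase exists if and only if $q>1/2$. For every $1/2<q<1$ it extends strictly beyond $\alpha_{\rm RS}(q)$, so that line is not the transition of the mixed game. As $q\downarrow1/2$ the boundary of the guaranteed phase is asymptotic to $0.3240\ldots(2q-1)^2$, while $\alpha_{\rm RS}\sim(2q-1)^2/\pi$ (Theorem \ref{th:main}).
\item For any bounded joint distribution of comfort levels and non-positive impact corrections, which covers two of the three families solved in \cite{GD}, the phase boundary is given by an explicit formula (Theorem \ref{th:het}). The proposed necessity holds, but sufficiency requires a median condition (Corollary \ref{cor:median}).
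\end{itemize}

Our dynamical arguments are those of Blackwell's approachability theorem \cite{Bl} and of the Frank--Wolfe method \cite{FW}. The disorder is treated with Gordon's inequality \cite{Go,TOH}, Lindeberg's method \cite{Ch} with a splitting into large and small coordinates as in \cite{OT}, a Gaussian approximation in the spirit of \cite{DMS}, and the ground state formula of Chen and Sen \cite{CS}. Without its linear term, the random function we minimise is the one that defines sectional thresholds in compressed sensing, where Stojnic showed by a different method that Gordon's bound can be improved \cite{St}.

\section{Definitions and general remarks on guaranteed efficiency}

Agent $i$ holds the two strategies $\omega_i\pm\xi_i\in\{-1,1\}^P$. The pairs $(\xi_i^\mu,\omega_i^\mu)$ are independent and uniform on $\{(\pm1,0),(0,\pm1)\}$. For $m\in[-1,1]^N$ let
\[
A[m]=\frac1{\sqrt N}\sum_{i=1}^N(\omega_i+m_i\xi_i)\in\R^P .
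\]
At time $t$ the agents choose $s(t)$, and the bid is $A(t)=A[s(t)]$. The \emph{optimal} agents form a set $O$, chosen independently of the strategies, and follow the rule
\begin{equation}\label{eq:rule}
y_i(t+1)=y_i(t)-\frac2{\sqrt N}\,\xi_i\cdot A(t),\qquad s_i(t)=\sgn y_i(t),
\end{equation}
with ties broken arbitrarily. For $i\notin O$ the sequence $s_i(t)\in[-1,1]$ is arbitrary. These agents may collude, and may know all strategies and scores. A \emph{trend-follower} uses (\ref{eq:rule}) with the opposite sign of the increment. The predictability is
\[
H=\limsup_{t\to\infty}H(t),\qquad H(t)=\frac{|Q(t)|^2}{Pt^2},\qquad Q(t)=\sum_{t'=0}^{t-1}A(t'),
\]
where $|\cdot|$ is the Euclidean norm.

Put $\epsilon_i=1$ for $i\in O$ and $\epsilon_i=-1$ otherwise, and define
\begin{equation}\label{eq:F}
F(u)=\sum_{i=1}^N\big(\epsilon_i|\xi_i\cdot u|-\omega_i\cdot u\big),\qquad
\rho_N=\frac{\sqrt2}N\min_{|u|=1}F(u).
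\end{equation}
Thus $\rho_N$ is the margin by which the optimal agents can outbid the rest in their weakest direction. Let $Y=\sum_{i\in O}|y_i(0)|$ and $D=\max_m|A[m]|^2$.

\begin{theorem}\label{th:minimax}
Fix any strategies and let $H_*=\frac N{2P}\min(\rho_N,0)^2$.
\begin{enumerate}
\item[(a)] For all initial scores and all behaviours of the other agents, $H\le H_*$. If $\rho_N>0$, then for all $t$
\[
|Q(t)|\le\frac{2Y+D}{\rho_N\sqrt{2N}}+\sqrt D .
\]
\item[(b)] The other agents can force $H\ge H_*$ with constant choices, even if the agents in $O$ replace (\ref{eq:rule}) by any other joint rule.
\item[(c)] If all the other agents are trend-followers, some initial scores give $H=H_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=-\rho_N\sqrt{N/2}$, so that $-F(u)/\sqrt N\le d|u|$ for all $u$.

(a) For $i\in O$ we have $y_i(t)=y_i(0)-2\xi_i\cdot Q(t)/\sqrt N$. Hence
\[
s_i(t)\,\xi_i\cdot Q(t)\le\sqrt N|y_i(0)|-|\xi_i\cdot Q(t)|.
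\]
For $i\notin O$ the left side is at most $|\xi_i\cdot Q(t)|$. Summing gives $Q(t)\cdot A(t)\le Y+d|Q(t)|$, so
\[
|Q(t+1)|^2\le|Q(t)|^2+2d|Q(t)|+2Y+D .
\]
If $d<0$, then $|Q|$ decreases whenever it exceeds $(2Y+D)/(2|d|)$, and it never grows by more than $\sqrt D$ in one step. If $d\ge0$, then for any $\delta>0$ it grows by at most $d+\delta$ per step whenever it is large enough. So $H\le d^2/P$.

(b) We may assume $d>0$, here and in (c). Let $u_*$ attain the minimum in (\ref{eq:F}). Call a choice $\sigma$ of the other agents \emph{aligned} if $\sigma_i\,\xi_i\cdot u_*=|\xi_i\cdot u_*|$ for all $i\notin O$. Let $Z_\sigma$ be the convex set of bids $A[m]$ with $m_i=\sigma_i$ for $i\notin O$. If $\sigma$ is aligned, every $A\in Z_\sigma$ has $A\cdot u_*\ge d$. Playing $\sigma$ forever gives $H\ge d^2/P$.

(c) The distance from $0$ to $Z_\sigma$ is $\max_{|u|\le1}\min_{A\in Z_\sigma}A\cdot u\le d$. For every aligned $\sigma$, the point of $Z_\sigma$ nearest to $0$ must therefore be $A_*=du_*$.

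Take $y_i(0)=-2\epsilon_iT\,\xi_i\cdot A_*/\sqrt N$ with $T$ large. Then $s_i(t)=-\epsilon_i\sgn(\xi_i\cdot X(t))$, where
\[
X(t)=(T+t)A_*+\Delta(t),\qquad\Delta(t)=Q(t)-tA_* .
\]
There is $\delta>0$ such that the trend-followers' choice $\sigma$ is aligned whenever $|\Delta(t)|\le\delta(T+t)$. At such times $A(t)$ minimises $A\cdot X(t)$ over $Z_\sigma$, so $(A(t)-A_*)\cdot X(t)\le0$. Also $(A(t)-A_*)\cdot A_*\ge0$. Hence $(A(t)-A_*)\cdot\Delta(t)\le0$ and
\[
|\Delta(t+1)|^2\le|\Delta(t)|^2+4D .
\]
If $T\ge D/\delta^2$, then $2\sqrt{Dt}\le\delta(T+t)$ for all $t$. By induction $|\Delta(t)|^2\le4Dt$ for all $t$, and $Q(t)/t\to A_*$.
\end{proof}

From now on $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$ and $|O|/N\to q$. We write `w.h.p.' for `with probability tending to one'. The letters $c,C$ denote positive constants independent of $N$. Every random matrix below has operator norm at most $C\sqrt N$, both w.h.p.\ and in $L^2$ \cite{Ve}. In particular $D\le CN$ w.h.p.

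Call $(\alpha,q)$ \emph{protected} if $\rho_N\ge c$ w.h.p.\ for some $c>0$, and \emph{vulnerable} if $\rho_N\le-c$ w.h.p.\ for some $c>0$. At a protected point, w.h.p.\ $H=0$ whatever the other agents do. If $Y\le CN$ we even have $H(t)\le C/t^2$ uniformly in $N$, so the order of the limits $t\to\infty$ and $N\to\infty$ is immaterial. At a vulnerable point, $H_*$ stays bounded away from zero.

\section{The average over the strategies}

With Section \ref{sec:het} in view we allow an extra linear term. Consider $n\le N$ agents, of whom $qN+o(N)$ have $\epsilon_i=1$ and $fN+o(N)$ have $\epsilon_i=-1$. Let $b\in\R^P$ be deterministic, with
\[
\max_\mu|b_\mu|=o(\sqrt N),\qquad q+f+|b|^2/P\to W\in(0,\infty).
\]
Set $x_i=\sqrt2\,\xi_i$, $x_i'=\sqrt2\,\omega_i$ and
\begin{equation}\label{eq:rho}
\rho_N=\frac1N\min_{|u|=1}\Big[\sum_{i\le n}\big(\epsilon_i|x_i\cdot u|-x_i'\cdot u\big)-\sqrt N\,b\cdot u\Big].
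\end{equation}
Definition (\ref{eq:F}) is the case $f=1-q$, $b=0$, $W=1$.

We cannot simply replace the strategies by Gaussian vectors, because $u$ may condense on a few states. We describe the condensed part by a finite vector $v$ with $|v|\le1$. Put $r=\sqrt{1-|v|^2}$, and let $\zeta_i$ be independent copies of $\zeta=\sum_\mu v_\mu x_1^\mu$. With independent standard Gaussian vectors $g_i,g_i'\in\R^P$, define
\[
R_N(v)=\frac1N\min_{|w|=1}\Big[\sum_{i\le n}\epsilon_i|\zeta_i+r\,g_i\cdot w|-r\,h\cdot w\Big],\qquad
h=\sum_{i\le n}g_i'+\sqrt N\,b .
\]
Then $|h|/N\to\sqrt{\alpha W}$ in probability. The variables $R_N(v)$ are bounded in $L^2$, so bounds that hold w.h.p.\ pass to their expectations.

\begin{lemma}\label{lem:univ}
For every $\delta>0$ there is a finite set $\mathcal V$, independent of $N$, such that w.h.p.
\[
\min_{v\in\mathcal V}\E R_N(v)-\delta\le\rho_N\le\E R_N(0)+\delta .
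\]
\end{lemma}

\begin{proof}
We use parameters $K,\theta,\beta,\kappa$, chosen in this order.

\emph{Truncation.} In the terms belonging to the agents, replace the functions $|a|$ and $a$ by bounded $1$-Lipschitz functions with three bounded derivatives, with error at most $(1+a^2)/K$. Let $\Phi(u)$ be the resulting bracket in (\ref{eq:rho}). By the operator norm bounds, the replacement costs at most $CN/K$ on $|u|\le2$, and $\Phi$ is $CN$-Lipschitz.

\emph{Splitting.} For a unit vector $u$ let $S=\{\mu:|u_\mu|>\kappa\}$, so $|S|\le\kappa^{-2}$, and write $u=(u_S,w)$. For each $j\le\kappa^{-2}$ fix a finite $\theta$-net of the half-sphere $\{(v,r)\in\R^j\times[0,1]:|v|^2+r^2=1\}$. Let $\mathcal V$ consist of the vectors $v$ in these nets. Choose a net point $(v,r)$ within $\theta$ of $(u_S,|w|)$. Then $|\Phi(u)-\Phi(v,w)|\le C\theta N$, and $w$ lies in
\[
\mathcal D=\{w\in\R^{S^c}:\ |w|\le1,\ \big||w|-r\big|\le\theta,\ \max_\mu|w_\mu|\le\kappa\}.
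\]
Take a $\theta$-net $\mathcal N\subset\mathcal D$ with at most $(3/\theta)^P$ points, and put
\[
M(S,v)=-\frac1{\beta N}\log\sum_{w\in\mathcal N}e^{-\beta\Phi(v,w)}.
\]
This differs from $\min_{\mathcal D}\Phi(v,\cdot)/N$ by at most $C\theta+C\beta^{-1}\log(3/\theta)$. Changing one agent's strategies changes $M$ by at most $C(K)/N$. There are polynomially many pairs $(S,v)$. By the bounded differences inequality, $M-\E M\to0$ in probability, uniformly over these pairs.

\emph{Replacement.} Replace the pairs $(x_i^\mu,x_i'^\mu)$, $\mu\notin S$, by standard Gaussian pairs, one pair at a time and one agent after another. The first two moments agree. The third derivatives of $NM$ in such a pair are at most $C(K,\beta)\avg{|w_\mu|^3}$, where $\avg\cdot$ is the Gibbs average on $\mathcal N$.

Agent $i$ contributes a bounded term to $\Phi$. Hence $\avg{|w_\mu|^3}\le C(K,\beta)\avg{|w_\mu|^3}_i$, where $\avg\cdot_i$ omits that agent. This last measure does not change while agent $i$ is being replaced, and $\sum_\mu|w_\mu|^3\le\kappa$. Taylor's formula now shows that $\E M$ changes in total by at most $C(K,\beta)\kappa$.

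\emph{Conclusion.} Undo the approximations in the new model. The linear terms in $v$ contribute $o(N)$. Extending $w$ by zeros and moving it to the sphere of radius $r$ costs $C\theta N$. Thus $\E M(S,v)\ge\E R_N(v)$, up to errors that our choice of parameters makes arbitrarily small. This is the lower bound.

For the upper bound take $S=\emptyset$. It suffices to show that w.h.p.\ the minimum defining $R_N(0)$ is attained in $\mathcal D$. Given $h$, the law of $(g_i)$ is invariant under rotations fixing $h$. We may therefore choose a minimiser whose component orthogonal to $h$ has a uniformly distributed direction. All coordinates of this component, and all coordinates of $h/|h|$, are uniformly $o(1)$ w.h.p.
\end{proof}

We use Gordon's inequality \cite{Go,TOH} in the following form. Let the matrix $G$ and the vectors $\mathbf z,\mathbf z'$ have independent standard Gaussian entries. Let $(w,p)$ and $\ell$ range over compact sets, and let $\Gamma(w,p,\ell)$ be continuous. Then for every real $a$,
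\begin{align}
&\Pr\Big(\min_{w,p}\max_\ell\,[\ell\cdot Gw+\Gamma]<a\Big)\nonumber\\
&\qquad\le2\Pr\Big(\min_{w,p}\max_\ell\,[\,|w|\,\mathbf z\cdot\ell+|\ell|\,\mathbf z'\cdot w+\Gamma]\le a\Big).\label{eq:gordon}
\end{align}
Below, $G$ has rows $g_i$, $z$ is a standard Gaussian variable, and
\[
U^\tau(a)=\min_p\Big[U(p)+\frac{(a-p)^2}{2\tau}\Big].
\]

\begin{lemma}\label{lem:gordon}
Let the functions $U_i$ be uniformly Lipschitz and independent of $G$ and $h$. For fixed $\tau,\delta>0$, w.h.p.
\[
\frac1N\min_{|w|=1}\Big[\sum_iU_i(g_i\cdot w)-h\cdot w\Big]\ge\frac1N\sum_i\E_zU_i^\tau(z)-\frac\alpha{2\tau}-\frac{\tau W}2-\delta .
\]
\end{lemma}

\begin{proof}
Condition on $h$ and the $U_i$. Let $\Gamma=\sum_iU_i(p_i)-\ell\cdot p-h\cdot w$, with $|w|=1$, $|p|\le C\sqrt N$ and $|\ell|\le(C+2)\sqrt N/\tau$. Since $p=Gw$ is allowed w.h.p., the first min-max in (\ref{eq:gordon}) is at most the minimum in the lemma.

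In the second min-max choose $\ell=(\mathbf z-p)/\tau$. Then $\ell\cdot(\mathbf z-p)=\tau|\ell|^2$. Uniformly in $\ell$,
\[
\big|\,|\ell|\mathbf z'-h\big|=\sqrt{P(|\ell|^2+NW)}+o(N)\le\frac P{2\tau}+\frac\tau2(|\ell|^2+NW)+o(N).
\]
The second min-max is thus at least $\sum_iU_i^\tau(z_i)-P/(2\tau)-\tau NW/2-o(N)$. The $U_i^\tau$ are uniformly Lipschitz, so the law of large numbers applies.
\end{proof}

Write $e_\tau$ for $U^\tau$ when $U(p)=|p|$, so that $2\tau e_\tau(a)=a^2-(|a|-\tau)_+^2$. When $U(p)=-|p|$ we have $U^\tau(a)=-|a|-\tau/2$. This leads us to define
\begin{equation}\label{eq:Psi}
\begin{split}
\psi(\tau)&=q-q\,\E(|z|-\tau)_+^2-2f\tau\sqrt{2/\pi}-(f+W)\tau^2,\\
\Psi(q,f,W)&=\max_{\tau\ge0}\psi(\tau).
\end{split}
\end{equation}
The function $\psi$ is strictly concave, with $\psi(0)=0$ and $\psi'(0)=2(q-f)\sqrt{2/\pi}$. So $\Psi>0$ exactly when $q>f$. In that case the maximiser $\tau$ satisfies
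\begin{equation}\label{eq:count}
\Psi=\psi(\tau)-\tfrac\tau2\psi'(\tau)=q\erf(\tau/\sqrt2)-f\tau\sqrt{2/\pi},
\end{equation}
where we used $\E[|z|(|z|-\tau)_+]=\Pr(|z|>\tau)$.

In the replica solution, $q\erf(\tau/\sqrt2)$ is the fraction of agents who keep switching. For $f>0$, equation (\ref{eq:count}) says that at $\alpha=\Psi$ they outnumber the states. Part (b) below turns this violation of the counting argument into a proof that $\Psi$ is not the threshold.

\begin{proposition}\label{prop:rs}
Let $\Psi=\Psi(q,f,W)$.
\begin{enumerate}
\item[(a)] If $\alpha<\Psi$, then $\rho_N\ge c$ w.h.p.
\item[(b)] If $q>f>0$, the same holds for all $\alpha<\Psi+\delta_0$, for some $\delta_0=\delta_0(q,f,W)>0$.
\item[(c)] If $f=0$ and $\alpha>\Psi$, then $\rho_N\le-c$ w.h.p.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $R(v)=\liminf_N\E R_N(v)$. By Lemma \ref{lem:univ}, parts (a) and (b) follow once $\inf_vR(v)>0$.

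(a) Let $\tau$ maximise $\psi$, and set
\[
\Lambda(a)=q\,\E e_\tau(a+z)-f\,\E|a+z|-f\tau/2 .
\]
Then $2\tau\Lambda(0)-W\tau^2=\Psi$. The function $\Lambda$ is even, with asymptotic slope $q-f$. By (\ref{eq:count}),
\[
\Lambda''(a)=\frac{e^{-a^2/2}}{\sqrt{2\pi}}\Big[\frac q\tau\int_{-\tau}^\tau\cosh(ap)\,e^{-p^2/2}dp-2f\Big]\ge e^{-a^2/2}\,\frac\Psi\tau>0 .
\]
For $r>0$, Lemma \ref{lem:gordon} with $U_i(p)=\epsilon_i|\zeta_i/r+p|$ gives
\[
R(v)\ge r\,\frac{\Psi-\alpha}{2\tau}+r\,\E[\Lambda(\zeta/r)-\Lambda(0)].
\]
Since $\E\zeta^2=|v|^2$ and $\E\zeta^4\le3|v|^4$, H\"older's inequality gives $\E|\zeta|\ge|v|/\sqrt3$. Convexity of $\Lambda$ then yields
\begin{equation}\label{eq:Rv}
R(v)\ge r\,\frac{\Psi-\alpha}{2\tau}+\Lambda(|v|/\sqrt3)-\Lambda(0).
\end{equation}
This also holds for $r=0$, where $R(v)=(q-f)\E|\zeta|$. For $\alpha<\Psi$ the right side is a positive continuous function of $|v|\in[0,1]$.

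(b) By (\ref{eq:count}) we can fix $\Psi<\alpha_1<\alpha_2<\alpha_3<q\erf(\tau/\sqrt2)$. We claim there is $\theta>0$ such that, for every $\alpha\le\alpha_1$, w.h.p.
\begin{equation}\label{eq:few}
\#\{i:|g_i\cdot w|\le\theta\}\le\alpha_3N\quad\text{for all unit vectors }w .
\end{equation}
Suppose $w$ violates this, and let $w'$ be the nearest point of a $\theta$-net of the sphere. At most $CN/K^2$ indices have $|g_i\cdot(w-w')|>K\theta$. Choose $K$ with $C/K^2<\alpha_3-\alpha_2$. Then at least $\alpha_2N$ indices have $|g_i\cdot w'|\le(K+1)\theta$. The probability that this occurs for some net point is at most
\[
2^N(3/\theta)^P\big((K+1)\theta\big)^{\alpha_2N},
\]
which tends to zero if $\theta$ is small. This proves the claim.

Let $\Theta(p)=(1-|p|/\theta)_+$ and $\nu>0$. By (\ref{eq:few}), we can only lower the function defining $R_N(0)$ by adding to it
\[
\nu\Big[\sum_{i:\,\epsilon_i=1}\Theta(g_i\cdot w)-\alpha_3N\Big].
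\]
With $U_\nu(p)=|p|+\nu\Theta(p)$, Lemma \ref{lem:gordon} therefore gives
\[
R(0)\ge\frac{\Psi-\alpha}{2\tau}+q\,\E[U_\nu^\tau(z)-e_\tau(z)]-\nu\alpha_3 .
\]
If $p_\nu$ attains $U_\nu^\tau(z)$, then $U_\nu^\tau(z)-e_\tau(z)\ge\nu\Theta(p_\nu)$. For $|z|\le\tau$ the unique minimiser at $\nu=0$ is $0$, so $p_\nu\to0$ as $\nu\to0$. By Fatou's lemma,
\[
\liminf_{\nu\to0}\frac q\nu\,\E[U_\nu^\tau(z)-e_\tau(z)]\ge q\erf(\tau/\sqrt2)>\alpha_3 .
\]
Hence $R(0)\ge(\Psi-\alpha)/(2\tau)+c_1$, with $c_1>0$ independent of $\alpha\le\alpha_1$.

Finally, $R(v)\ge R(0)-C|v|$ directly from the definition. Use this for $|v|\le c_1/(2C)$, and use (\ref{eq:Rv}) for larger $|v|$. Both bounds are uniformly positive when $\alpha-\Psi$ is small enough.

(c) By the minimax theorem and homogeneity,
\[
N\min(R_N(0),0)=-\min_{m\in[-1,1]^n}|G^Tm-h| .
\]
Write the norm as a maximum over unit vectors and apply (\ref{eq:gordon}) to $G^T$. It suffices to show that $\big|\,|m|\mathbf z'-h\big|+\mathbf z\cdot m\ge cN$ for all $m$, w.h.p.

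Let $a=|m|^2/N$ and $\tau=\sqrt{\alpha/(a+W)}$, which lies in a fixed compact subset of $(0,\infty)$. The first term equals $N[\alpha/(2\tau)+\tau(a+W)/2]+o(N)$. For the second, use $z_im_i\ge-e_\tau(z_i)-\tau m_i^2/2$ and the law of large numbers, which is uniform in $\tau$. The sum is at least $N(\alpha-\psi(\tau))/(2\tau)-o(N)\ge cN$. The upper bound in Lemma \ref{lem:univ} completes the proof.
\end{proof}

\section{Minority Games with arbitrary sub-optimal agents}

We return to (\ref{eq:F}). Let $\alpha_-(q)$ be the supremum of those $a\ge0$ for which every $0<\alpha<a$ is protected. Let $\alpha_+(q)$ be the infimum of those $a\ge0$ for which every $\alpha>a$ is vulnerable. Put
\[
\alpha_{\rm RS}(q)=\Psi(q,1-q,1).
\]
This is the line predicted in \cite{DGM}: with $x=\tau/\sqrt2$, equation (\ref{eq:count}) and the condition $\psi'(\tau)=0$ are equations (46) and (47) of that paper.

\begin{theorem}\label{th:main}
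\begin{enumerate}
\item[(a)] If $q\le1/2$, every $\alpha>0$ is vulnerable.
\item[(b)] If $1/2<q<1$, then
\[
0<\alpha_{\rm RS}(q)<\alpha_-(q)\le\alpha_+(q)\le\min\Big\{\tfrac2\pi(2q-1)^2,\ \Psi(q,0,2-q)\Big\}.
\]
\item[(c)] Let $\vartheta\in(0,\pi/2)$ solve $\tan\vartheta-\vartheta=\pi/2$, and put
\[
J=\frac{\sin\vartheta}{\sqrt{\cos\vartheta}}+\int_\vartheta^{\pi/2}\sqrt{\cos\varphi}\,d\varphi=1.7568\ldots
\]
Then
\[
\lim_{q\downarrow1/2}\frac{\alpha_\pm(q)}{(2q-1)^2}=\frac1{J^2}=0.3240\ldots
\]
\end{enumerate}
\end{theorem}

For comparison, expanding (\ref{eq:Psi}) gives $\alpha_{\rm RS}(q)/(2q-1)^2\to1/\pi=0.3183\ldots$ As $q\uparrow1$, both bounds in (b) tend to the usual value $\Psi(1,0,1)\simeq0.3374$.

\begin{proof}[Proof of (a) and (b)]
The unit vector $w=h/|h|$ is independent of $G$. Inserting it gives
\[
\limsup_N\E R_N(0)\le(2q-1)\sqrt{2/\pi}-\sqrt\alpha .
\]
With Lemma \ref{lem:univ}, this proves (a) and the first upper bound in (b). For the second, use $-|\xi_i\cdot u|\le-\xi_i\cdot u$ for $i\notin O$, and condition on $b=\sqrt{2/N}\sum_{i\notin O}(\omega_i+\xi_i)$. Proposition \ref{prop:rs}(c) applies with $W=2-q$. The lower bound is Proposition \ref{prop:rs}(b).
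\end{proof}

\begin{proof}[Proof of (c)]
By (b) it is enough to consider $\alpha\le\frac2\pi(2q-1)^2$, which is small. Fix $v$ with $r>0$, and write $a_i=\zeta_i/r$ and $a=\zeta/r$. Then
\begin{gather}
\frac NrR_N(v)=\sum_i\epsilon_i\E_z|a_i+z|-\max_{|w|=1}\sum_i\phi_i(w),\label{eq:split}\\
\phi_i(w)=g_i'\cdot w-\epsilon_i\big(|a_i+g_i\cdot w|-\E_z|a_i+z|\big).\nonumber
\end{gather}
Given the $a_i$, the processes $\phi_i$ are independent and centred, with covariances $k_{a_i}(w\cdot w')$. Here
\[
k_a(s)=s+\operatorname{Cov}(|a+z|,|a+z'|),
\]
and $z,z'$ are standard Gaussians with correlation $s$. The Hermite expansion shows that $k_a$ is a power series with non-negative coefficients. Gaussian differentiation gives $k_a'(s)=1+\E[\sgn(a+z)\sgn(a+z')]$, and so
\begin{equation}\label{eq:k}
k_a'(0)=1+\erf(a/\sqrt2)^2,\qquad k_a'(1)=2,\qquad
k_a''(s)=\frac2\pi\,\frac{e^{-a^2/(1+s)}}{\sqrt{1-s^2}} .
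\end{equation}

\emph{Step 1: Gaussian approximation.} We replace each $\phi_i$ by a Gaussian process with the same covariance. We claim that this changes the expected maximum by at most $C\alpha^{1/6}\log(1/\alpha)\sqrt{NP}$. All constants in this step are absolute.

Both sums have sub-Gaussian increments of scale $C\sqrt N|w-w'|$. By Dudley's chaining bound \cite{Ve}, restricting to a $\theta$-net costs at most $C\theta\sqrt{NP\log(3/\theta)}$. Replacing the maximum over the net by $\beta^{-1}\log\sum_w\exp(\beta\sum_i\phi_i(w))$ costs at most $P\log(3/\theta)/\beta$.

Now replace the processes one at a time. Let $\avg\cdot$ be the Gibbs average without the $i$th process, and let $\phi$ be either version of that process. Expand $t\mapsto\beta^{-1}\log\avg{e^{\beta t\phi}}$ about $t=0$. The expectations of the first two derivatives depend only on the mean and covariance. On $[0,1]$ the third derivative is at most
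\[
C\beta^2\avg{|\phi|^3e^{\beta|\phi|}}\avg{e^{\beta|\phi|}}
\]
in absolute value. For $\beta\le1$ this has expectation at most $C\beta^2$, since $\phi(w)$ is uniformly sub-Gaussian. The replacements thus cost $CN\beta^2$ in total. Taking $\theta=\alpha^{1/6}$ and $\beta=\alpha^{1/3}$ proves the claim.

\emph{Step 2: the ground state.} Let $k(s)=\sum_{j\ge1}c_js^j$, with $c_j\ge0$, $c_1>0$ and $k'(1)<\infty$. Let $X_k$ be the centred Gaussian process on the unit sphere of $\R^P$ with covariance $k(w\cdot w')$. Then $P^{-1/2}\E\max X_k$ converges to
\begin{equation}\label{eq:CS}
\mathcal G(k)=\frac12\inf_L\Big[k'(1)L(1)-\int_0^1k'L'\,ds+\int_0^1\frac{ds}L\Big],
\end{equation}
where $L$ ranges over positive, continuous, concave, non-increasing functions on $[0,1]$. For polynomial $k$ this is \cite[Theorem 1]{CS}, after an integration by parts. By rotational invariance, the linear term acts as an external field of strength $\sqrt{c_1}$.

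To pass to series, put $\|k\|=\sum_jj|c_j|$. Since $1-s^j\le j(1-s)$ on $[-1,1]$, the Sudakov--Fernique inequality gives $\E\max X_k\le\sqrt{P\|k\|}$. Comparing $k$ and $\tilde k$ with their coefficientwise minimum, we get
\[
|\E\max X_k-\E\max X_{\tilde k}|\le\sqrt{P\|k-\tilde k\|}.
\]
The bracket in (\ref{eq:CS}) changes by a factor $1+O(\|k-\tilde k\|/c_1)$. So (\ref{eq:CS}) extends to series, and also to sequences of covariances converging in $\|\cdot\|$. In our case $N^{-1}\sum_ik_{a_i}\to k:=\E k_a$ in this norm almost surely, because the coefficients converge and all norms equal $2$.

\emph{Step 3: the value for $v=0$.} The bracket in (\ref{eq:CS}) equals
\[
k'(0)L(0)+\int_0^1\big(k''L+1/L\big)\,ds .
\]
We have $k_0'(s)=1+\frac2\pi\arcsin s$, so $s_0=\sin\vartheta$ satisfies $k_0'(s_0)=s_0k_0''(s_0)$. Put $\sigma^2=k_0''(s_0)$ with $\sigma>0$.

On $[s_0,1]$ the integrand is at least $2\sqrt{k_0''}$. On $[0,s_0]$ use $1/L\ge2\sigma-\sigma^2L$, together with $k_0''\le\sigma^2$ and $L\le L(0)$. That interval and the first term then contribute at least
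\[
L(0)\big[k_0'(s_0)-\sigma^2s_0\big]+2\sigma s_0=2\sigma s_0 .
\]
The functions $L(s)=k_0''(\max(s,s_0))^{-1/2}+\delta$ are admissible, since $(1-s^2)^{1/4}$ is concave. They attain these bounds as $\delta\downarrow0$. Hence
\[
\mathcal G(k_0)=\sigma s_0+\int_{s_0}^1\sqrt{k_0''}\,ds=\sqrt{2/\pi}\,J .
\]
This has the form of the solution with full replica symmetry breaking in \cite[Proposition 2]{CS}.

\emph{Step 4: condensation does not help the opponents.} Let $\kappa=\E\erf(a/\sqrt2)^2$. By (\ref{eq:k}), $k''\le k_0''$ on $[0,1)$. Therefore $k'\le k_0'+\kappa\le(1+\kappa)k_0'$ on $[0,1]$. Rescaling $L$ in (\ref{eq:CS}) gives $\mathcal G(k)\le\sqrt{1+\kappa}\,\mathcal G(k_0)$.

For every real $p$,
\[
\sqrt{\pi/2}\;\E|p+z|\ge1+\tfrac12\erf(p/\sqrt2)^2 .
\]
Indeed, both sides are even and agree at $0$. For $p>0$ their derivatives are $\erf(p/\sqrt2)$ multiplied by $\sqrt{\pi/2}$ and by $\sqrt{2/\pi}\,e^{-p^2/2}$ respectively. Averaging over $p=a$ gives $\sqrt{\pi/2}\,\E|a+z|\ge\sqrt{1+\kappa}$. Thus $\mathcal G(k)\le J\,\E|a+z|$, with equality for $v=0$.

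Insert these results into (\ref{eq:split}). With $\delta(\alpha)=C\alpha^{1/6}\log(1/\alpha)$, we obtain
\begin{align*}
\liminf_N\E R_N(v)&\ge\E|\zeta+rz|\,\big[2q-1-\sqrt\alpha\,(J+\delta(\alpha))\big],\\
\limsup_N\E R_N(0)&\le\sqrt{2/\pi}\,\big[2q-1-\sqrt\alpha\,(J-\delta(\alpha))\big].
\end{align*}
The first bound is immediate for $r=0$. Also $\E|\zeta+rz|\ge1/\sqrt3$ for every $v$, by the fourth moment bound used before. By Lemma \ref{lem:univ}, the point is protected when the first bracket is positive and vulnerable when the second is negative. Since $\delta(\alpha)\to0$, this proves (c).
\end{proof}

We note three consequences.

\emph{Trend-followers.} For $\alpha_{\rm RS}(q)<\alpha<\alpha_-(q)$ the mixed majority-minority game is w.h.p.\ efficient from every initial condition. The stationary solution of \cite{DGM} has $H>0$ there.

\emph{Memory onset.} It was suggested in \cite{GD} that a positive fraction of agents with positive impact correction pre-empts the efficient phase. This cannot happen when $q>1/2$: for $\alpha<\alpha_-(q)$ one has $H=0$ w.h.p., whatever the impact corrections of the other agents.

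\emph{Better informed agents.} The authors of \cite{GD} also asked whether a few agents with a finer signal can alter the picture. Add $j$ agents who may submit any bids in $[-1,1]^P$, which includes bids averaged over a finer signal. In the proof of Theorem \ref{th:minimax}(a), they increase $d$ and $\sqrt D$ by at most $j\sqrt{P/N}$. So $j=o(\sqrt N)$ such agents cannot make the bid predictable from $\mu$ at a protected point. The order is sharp, since $C\sqrt N$ of them bidding identically produce a bid of norm greater than $2\sqrt D$.

\section{Minority Games with heterogeneous comfort levels and impact correction}\label{sec:het}

A minority of optimal agents can still produce efficiency against particular opponents. We now treat the impact corrections and comfort levels of \cite{GD} together. Every agent follows (\ref{eq:rule}) with $A(t)$ replaced by
\[
A_i(t)=A(t)-\lambda_i\one-\frac{\eta_i}{\sqrt N}\big(\omega_i+s_i(t)\xi_i\big),\qquad\one=(1,\dots,1).
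\]
The types $(\eta_i,\lambda_i)$ are independent of each other and of the strategies. Their common law has bounded support in $(-\infty,0]\times\R$.

Efficiency at level $\gamma$ means that the time-averaged bid equals $\gamma$ in every state. For a given $\gamma$, the optimal agents are those of type $(0,\gamma)$, and $q$ is the probability of this type. Let $\clip$ denote the projection onto $[-1,1]$. For a random type and an independent standard Gaussian $z$, put
\[
\bar m=\clip\Big(\sqrt{\frac2\alpha}\,\frac{(\lambda-\gamma)z}{|\eta|}\Big).
\]
For $\eta=0$ this is read as $\sgn((\lambda-\gamma)z)$, and as $0$ for the optimal type. Define
\begin{equation}\label{eq:W}
W(\alpha)=1+\E\bar m^2+\Big(\frac{\E[z\bar m]}{\sqrt\alpha}-\sqrt2\,\gamma\Big)^2 .
\end{equation}

\begin{theorem}\label{th:het}
For every realisation of the game, $Q(t)/t$ converges to a limit $A_*$ that does not depend on the initial scores. If $\alpha<\Psi(q,0,W(\alpha))$, then $A_*=\gamma\one$ w.h.p. If $\alpha>\Psi(q,0,W(\alpha))$, then $|A_*-\gamma\one|^2\ge cP$ w.h.p.
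\end{theorem}

\begin{proof}
\emph{Convergence.} Put $\nu_i=|\eta_i||\xi_i|^2/N$, and consider the convex quadratic function
\[
V(m)=|A[m]|^2-\frac2{\sqrt N}\sum_i\lambda_i(\xi_i\cdot\one)m_i+\sum_i\nu_im_i^2 .
\]
It is the analogue of the function minimised in \cite{CMZ}. Since $\xi_i\cdot\omega_i=0$, the dynamics reads $y(t+1)=y(t)-\nabla V(s(t))$. Hence $y(t)=y(0)-t\nabla V(m(t))$, where $m(t)=t^{-1}\sum_{t'<t}s(t')$.

Let $m^*$ minimise $V$ on the cube, and put $E_t=V(m(t))-V(m^*)$. As $s(t)$ maximises $y(t)\cdot s$ on the cube,
\[
\nabla V(m(t))\cdot(s(t)-m^*)\le O(1/t)
\]
at fixed $N$. Now $m(t+1)-m(t)=(s(t)-m(t))/(t+1)$, so convexity gives $(t+1)E_{t+1}\le tE_t+O(1/t)$. Thus $E_t\to0$. First-order optimality gives $V(m)-V(m^*)\ge|A[m]-A[m^*]|^2$. Therefore $Q(t)/t=A[m(t)]\to A_*:=A[m^*]$.

A point $m$ minimises $V$ if and only if each $m_i$ minimises
\begin{equation}\label{eq:KKT}
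p\mapsto\frac{2p}{\sqrt N}\,\xi_i\cdot(A-\lambda_i\one)+\nu_ip^2\quad\text{on }[-1,1],
\end{equation}
with $A=A[m]$ held fixed.

\emph{The bid of the other agents.} Put $d_i=(\lambda_i-\gamma)\,\xi_i\cdot\one/\sqrt N$. For $A=\gamma\one$, a minimiser of (\ref{eq:KKT}) is $m_i^0=\clip(d_i/\nu_i)$. When $\nu_i=0$ we read this as $\sgn d_i$, with $\sgn0=0$. For optimal agents every $p$ is a minimiser. Let
\[
b=\sqrt{2/N}\sum_{i\notin O}(\omega_i+m_i^0\xi_i)-\sqrt2\,\gamma\one .
\]
We show that $q+|b|^2/P\to W(\alpha)$ in probability.

The vectors $(\omega_i+m_i^0\xi_i)1_{i\notin O}$ are independent and identically distributed, with exchangeable coordinates. Also $\xi_i\cdot\one/\sqrt{P/2}$ is bounded in $L^2$ and tends in law to $z$, while $|\xi_i|^2/P\to1/2$. It follows that
\[
\E b_\mu\to\E[z\bar m]/\sqrt\alpha-\sqrt2\,\gamma,\qquad\operatorname{Var}b_\mu\to1-q+\E\bar m^2 .
\]
Let $X_i$ be the centred versions of these vectors and $\Sigma$ their covariance matrix. Then $|X_i|^2\le4P$. Moreover $\Sigma$ has norm at most $2$, because $|m_i^0|\le1$. Expand $|b|^2$ into the diagonal terms $|X_i|^2$, the off-diagonal terms $X_i\cdot X_j$ and the cross term with $\E b$. Their contributions have variances at most $CP^2/N$, $C\operatorname{tr}\Sigma^2$ and $C|\E b|^2$. All three are $O(N)$, which proves the convergence. Hoeffding's inequality gives $\max_\mu|b_\mu|=O(\sqrt{\log N})$ w.h.p.

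\emph{The two phases.} Let $Z$ be the set of bids $A[m]$ with $m_i=m_i^0$ for $i\notin O$. Condition on the types and on the strategies outside $O$. With $\rho_N$ given by (\ref{eq:rho}) for the agents in $O$ and this $b$, convex separation gives
\[
\operatorname{dist}(\gamma\one,Z)=\sqrt{N/2}\,\max(-\rho_N,0).
\]
If $\alpha<\Psi$, Proposition \ref{prop:rs}(a) shows that $\gamma\one\in Z$ w.h.p. The corresponding $m$ satisfies (\ref{eq:KKT}), so $A_*=\gamma\one$.

If $\alpha>\Psi$, Proposition \ref{prop:rs}(c) gives $\operatorname{dist}(\gamma\one,Z)\ge c\sqrt N$ w.h.p. Put $\Delta=A_*-\gamma\one$. Call an agent $i\notin O$ regular if $\nu_i\ge\delta$, or if $\nu_i=0$ and $|d_i|\ge\delta$. For a regular agent, (\ref{eq:KKT}) implies
\[
|m_i^*-m_i^0|\le\frac{2|\xi_i\cdot\Delta|}{\delta\sqrt N}.
\]
The number of irregular agents outside $O$ is w.h.p.\ at most $\iota(\delta)N$, where $\iota(\delta)\to0$ as $\delta\to0$. Using the operator norm bound twice,
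\[
c\sqrt N\le|\Delta|+C\Big(\sum_{i\notin O}|m_i^*-m_i^0|^2\Big)^{1/2}\le(1+C/\delta)|\Delta|+C\sqrt{\iota(\delta)N}.
\]
A small enough $\delta$ gives $|\Delta|\ge c'\sqrt N$.
\end{proof}

The phase diagrams in figures 1 and 2 of \cite{GD} correspond to $W=1$ and $W=5/2-q$. Since $\Psi(0,0,W)=0$, the theorem also proves that $q>0$ is necessary throughout this class. Sufficiency depends on the imbalance
\[
B=\Pr(\lambda>\gamma)-\Pr(\lambda<\gamma).
\]

\begin{corollary}\label{cor:median}
If $q>|B|$, the game is w.h.p.\ efficient at level $\gamma$ for every sufficiently small $\alpha$. If $q<|B|$, it is w.h.p.\ inefficient at that level for every sufficiently small $\alpha$. If $\eta\equiv0$, $\gamma=0$ and $q\le|B|$, it is w.h.p.\ inefficient at level $0$ for every $\alpha>0$.
\end{corollary}

\begin{proof}
As $\alpha\to0$ we have $\E[z\bar m]\to\sqrt{2/\pi}\,B$, so $\alpha W\to2B^2/\pi$. For $q>0$ and $\tau=\alpha\sqrt{\pi/2}/q$, this gives $\psi(\tau)/\alpha\to2-B^2/q^2$. The limit exceeds $1$ when $q>|B|$.

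Conversely, $e_\tau(a)\le|a|$ gives $\psi(\tau)\le2q\tau\sqrt{2/\pi}-W\tau^2$. Hence $\Psi/\alpha\le2q^2/(\pi\alpha W)$, which tends to $q^2/B^2<1$ when $q<|B|$. In the last case, $\alpha W=\alpha(2-q)+2B^2/\pi>2q^2/\pi$ for every $\alpha$.
\end{proof}

Without impact correction, $q>|B|$ says that fewer than half of the agents have comfort level above $\gamma$, and fewer than half have it below. The optimal agents must hold the median comfort level. This is automatic in the symmetric examples of \cite{GD}.

For a counterexample to sufficiency, take $\eta\equiv0$. Let $\lambda=0$ with probability $q\in(0,1/2]$, and let $\lambda$ be uniform on $[0,1]$ otherwise. Level $0$ is excluded by the corollary, and every other level by the absence of an atom. The function $\gamma\mapsto|A_*-\gamma\one|/\sqrt P$ is $1$-Lipschitz, and $|A_*|^2\le CN$ w.h.p. By compactness, $\min_\gamma|A_*-\gamma\one|^2\ge cP$ w.h.p.\ for every $\alpha>0$. This game has no efficient phase at any level, although up to half of its agents are optimal and its mean bid has no memory of the initial scores.

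\section{Conclusions}

In the batch MG, agents using the standard rule guarantee an efficient phase precisely when they form a strict majority. A smaller group can succeed against particular opponents, and for comfort levels and non-positive impact corrections Theorem \ref{th:het} gives the phase boundary. The counting of switching agents against states has a second use in mixed populations. It shows that the replica-symmetric solution for trend-followers cannot be exact.

Some questions are left open. We have shown that $\alpha_-(q)$ and $\alpha_+(q)$ agree asymptotically at both ends of $(1/2,1)$, but not that they coincide in between. Lemma \ref{lem:univ} relates this question to ground states of spherical perceptrons, for which variational formulas for the free energy have recently appeared; see \cite{OA} and the account in \cite{CM}. With trend-followers and unbiased initial scores, efficiency may persist beyond $\alpha_+(q)$. We have not treated on-line or grand-canonical games.

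\begin{thebibliography}{99}
\bibitem{CMZ} Challet D, Marsili M and Zecchina R 2000 Phys. Rev. Lett. {\bf 84} 1824
\bibitem{HC} Heimel JAF and Coolen ACC 2001 Phys. Rev. E {\bf 63} 056121
\bibitem{MC} Marsili M and Challet D 2001 Phys. Rev. E {\bf 64} 056138
\bibitem{GD} Galla T and De Martino A 2007 On the transition to efficiency in Minority Games, arXiv:0712.0337
\bibitem{BG} Bladon AJ and Galla T 2008 Spherical grand-canonical minority games with and without score discounting, arXiv:0810.1191
\bibitem{DGM} De Martino A, Giardina I and Mosetti G 2003 Statistical mechanics of the mixed majority-minority game with random external information, arXiv:cond-mat/0305625
\bibitem{Bl} Blackwell D 1956 Pacific J. Math. {\bf 6} 1
\bibitem{FW} Frank M and Wolfe P 1956 Naval Res. Logist. Quart. {\bf 3} 95
\bibitem{Go} Gordon Y 1985 Israel J. Math. {\bf 50} 265
\bibitem{TOH} Thrampoulidis C, Oymak S and Hassibi B 2015 Proc. Mach. Learn. Res. {\bf 40} 1683
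\bibitem{Ch} Chatterjee S 2006 Ann. Probab. {\bf 34} 2061
\bibitem{OT} Oymak S and Tropp JA 2018 Inf. Inference {\bf 7} 337
\bibitem{DMS} Dembo A, Montanari A and Sen S 2017 Ann. Probab. {\bf 45} 1190
\bibitem{CS} Chen W-K and Sen A 2017 Commun. Math. Phys. {\bf 350} 129, arXiv:1512.08492
\bibitem{St} Stojnic M 2013 Lifting $\ell_1$-optimization strong and sectional thresholds, arXiv:1306.3770
\bibitem{Ve} Vershynin R 2018 High-Dimensional Probability (Cambridge UP, Cambridge, UK)
\bibitem{OA} OpenAI 2026 The free energy of the spherical random perceptron, preprint, github.com/openai/math
\bibitem{CM} Chen H-B and Mourrat J-C 2026 On Hamilton--Jacobi equations and perceptron models, arXiv:2611.20870
\end{thebibliography}

\end{document}
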